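# Certifying Temporal Robustness with Random Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can prepare for unreliable timing by training against an adversarial clock or by training with i.i.d. random delays. Only the first is known to give a worst-case guarantee. We ask which i.i.d. clocks *certify* an adversarial one, meaning that their optimal value is a lower bound on the robust value in every MDP. We answer exactly for the decision-time-robust model, where the adversary picks state-dependent holding times with mean $c$ and maximum $D$. For $2\le c<D$, no i.i.d. clock is a certificate. For $1<c<2$, one explicit clock gives the best bound on all MDPs simultaneously, and its mean is

$$\frac{\Gamma(2-c)\,\Gamma(D)}{\Gamma(D+1-c)}-\frac{(c-1)^2}{D-c}\;\sim\;\Gamma(2-c)\,D^{\,c-1}\qquad(D\to\infty).$$

Any policy trained under this clock retains its value against the adversary once it is equipped with a keep-or-replan gate. These results follow from a necessary and sufficient condition for one temporal uncertainty set to be easier than another on every MDP. When the condition fails, some MDP reverses the comparison by almost the entire range of returns.

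## 1 Introduction

A deployed controller does not always get to act on schedule. Anonymous (2027) models this by a *decision-time-robust semi-Markov decision process* (DTR-SMDP). At each decision time, an adversary sees the state and chooses the law of the time until the next decision. The main uncertainty set, $\mathcal U_{c,D}$, contains all laws on $\{1,\dots,D\}$ with mean $c$.

The strongest temporal baseline in that paper draws its delays i.i.d., and comes with no worst-case guarantee. This leaves open whether randomization itself is at fault, or only the choice of distribution. *Is there an i.i.d. clock whose value is always attainable against the adversary, and how slow must it be?*

Known comparisons of information structures and of renewal processes rank one fixed law against another (see Appx. A). They do not settle the question. Here each decision time lets the adversary react as well as the agent, so even strictly shorter delays can be worse.

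We make four contributions. **Comparison.** Sec. 3.1 determines when one uncertainty set is easier than another on every MDP, in terms of one scalar recursion. **Policy transfer.** Sec. 3.2 turns this comparison of values into a construction of policies. **Existence.** Sec. 3.3 identifies the bounded uncertainty sets that have an i.i.d. certificate, and shows that the certificate must be unbounded unless there is no uncertainty. **The optimal certificate.** Sec. 3.4 solves the problem for $\mathcal U_{c,D}$ in closed form. Sec. 4 applies the results to the parameters used by Anonymous (2027).

## 2 Preliminaries

**Markov decision processes.** An MDP $\mathcal M=(\mathcal S,\mathcal A,P,R,\gamma,s_0)$ has finite state and action spaces, rewards in $[0,1]$, and discount $\gamma\in(0,1)$. A *chunk* is an action sequence $\mathbf a=(a_0,a_1,\dots)$, and $\theta^k\mathbf a=(a_k,a_{k+1},\dots)$ is what remains of it after $k$ steps. *Action chunking* allows every sequence, and *action repetition* allows only constant ones. All results hold in each of the two settings.

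**Clocks.** A *clock* is a distribution $p$ on $\{1,2,\dots\}$, with tail $\bar p_n=\sum_{d>n}p_d$. For a sequence $x$ we write $\hat x(z)=\sum_{n\ge0}x_nz^n$ and $(p*x)_n=\sum_{d\ge1}p_dx_{n-d}$. An *uncertainty set* $\mathcal U$ is a nonempty, convex, $\ell^1$-compact set of clocks. A clock or a set is *bounded* if it is supported in $[D]=\{1,\dots,D\}$ for some $D$.

**Decision-time-robust SMDPs.** At each decision time the agent draws a chunk. The adversary, who knows the history but not this draw, picks $p\in\mathcal U$. The chunk runs for $d\sim p$ steps, and then the next decision time occurs. This is the rectangular model of Anonymous (2027) with the same set at every state, extended to allow unbounded clocks. A singleton $\{q\}$, which we write as $q$, is an i.i.d. clock.

Let $\mathbb E^{\mathbf a}_s$ denote uninterrupted execution of $\mathbf a$ from $s$, and put $R_{<d}=\sum_{t<d}\gamma^tR(s_t,a_t)$. The worst-case value $V^\pi_{\mathcal U}$ of a stationary policy $\pi$ is the unique solution of

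$$V(s)=\min_{p\in\mathcal U}\sum_d p_d\;\mathbb E_{\mathbf a\sim\pi_s}\mathbb E^{\mathbf a}_s\big[R_{<d}+\gamma^dV(s_d)\big].$$

Maximizing the right side over $\pi_s$ defines the optimal value $V_{\mathcal U}$. The objective is continuous and bi-affine on compact convex sets, so it has a saddle point (Sion, 1958). As in Shapley (1953), some stationary policy therefore guarantees $V_{\mathcal U}$, and some stationary adversary holds every history-dependent agent to $V_{\mathcal U}$. We normalize by setting $J_{\mathcal U}(\mathcal M)=(1-\gamma)V_{\mathcal U}(s_0)\in[0,1]$.

## 3 Certificates for Adversarial Clocks

Write $\mathcal U\succeq\mathcal V$ if $J_{\mathcal U}(\mathcal M)\ge J_{\mathcal V}(\mathcal M)$ for every MDP $\mathcal M$. A clock $q$ *certifies* $\mathcal U$ if $\mathcal U\succeq q$.

### 3.1 One recursion compares any two uncertainty sets

Suppose the adversary's only aim is to prevent a decision exactly $n$ steps from now. The smallest probability to which it can hold that event is the *robust renewal sequence* of $\mathcal U$:

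$$u_n=0\quad(n<0),\qquad u_0=1,\qquad u_n=\min_{p\in\mathcal U}\,(p*u)_n\quad(n\ge1).\tag{1}$$

This one game turns out to decide the comparison on all MDPs.

**Theorem 1.** *Let $\mathcal U,\mathcal V$ be uncertainty sets, and let $u$ be the robust renewal sequence of $\mathcal U$. Then $\mathcal U\succeq\mathcal V$ if and only if*

$$\text{for every }p\in\mathcal U\text{ there is }q\in\mathcal V\text{ with }(q*u)_n\le(p*u)_n\text{ for all }n\ge1.\tag{2}$$

*If (2) fails, then for every $\varepsilon>0$ some MDP has $J_{\mathcal U}\le\varepsilon$ and $J_{\mathcal V}\ge1-\varepsilon$.*

Taking $\mathcal V=\{q\}$ and using (1) gives the test that we use most:

$$q\text{ certifies }\mathcal U\iff q*u\le u\iff(1-\hat q)\,\hat u\text{ has nonnegative coefficients.}\tag{3}$$

Sufficiency follows from Theorem 2 below. For necessity (Appx. B.2), we build an MDP that repeatedly announces a deadline and scores the agent on its chance of acting exactly then.

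### 3.2 A gate transfers policies to the adversarial clock

Fix a stationary policy $\pi$ and let $V=V^\pi_{\mathcal V}$. The value of keeping a chunk for one more holding time is the unique bounded continuous solution $C$ of the following fixed-point equation, whose right side is a $\gamma$-contraction:

$$C(s,\mathbf a)=\min_{p\in\mathcal U}\sum_dp_d\,\mathbb E^{\mathbf a}_s\Big[R_{<d}+\gamma^d\max\{V(s_d),\,C(s_d,\theta^d\mathbf a)\}\Big].\tag{4}$$

The *gated policy* starts with a draw from $\pi$. At a later decision time, with state $s$ and leftover chunk $\mathbf a$, it keeps $\mathbf a$ if $C(s,\mathbf a)>V(s)$. Otherwise it draws a new chunk from $\pi_s$.

**Theorem 2.** *If (2) holds, the gated policy has expected discounted return at least $V^\pi_{\mathcal V}(s_0)$ against every adversary using $\mathcal U$. The adversary may know all previously drawn chunks.*

The policy $\pi$ need not be optimal, and it is not retrained. The only robust computation is the stopping problem (4). The proof is in Appx. B.1.

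### 3.3 Which uncertainty sets have a certificate

We begin with two consequences of Theorem 1. All proofs for this subsection are in Appx. B.3.

**Corollary 1.** *Suppose $\mathcal U$ contains at least two clocks and every clock in $\mathcal V$ is bounded. Then $\mathcal U\succeq\mathcal V$ if and only if $\mathcal U\subseteq\mathcal V$. In particular, no bounded clock certifies $\mathcal U$.*

So a set of clocks on $\{1,2\}$ with any uncertainty at all is not certified by the uniform clock on $\{1,\dots,10^6\}$. Moreover, the order $\succeq$ is the only constraint that links robust values.

**Corollary 2.** *Let $\mathcal U_1,\dots,\mathcal U_k$ be uncertainty sets. Let $y_1,\dots,y_k\in[0,1]$ satisfy $y_i\ge y_j$ whenever $\mathcal U_i\succeq\mathcal U_j$. For every $\varepsilon>0$, a single MDP has $|J_{\mathcal U_i}-y_i|\le\varepsilon$ for all $i$.*

Unbounded clocks can succeed where bounded ones fail.

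**Theorem 3.** *A bounded uncertainty set is certified by some clock if and only if $\sum_nu_n=\infty$.*

For instance, a certificate exists if all clocks in $\mathcal U$ are supported in $[D]$ and have $p_1\ge\alpha>0$, because then $u_n\ge\alpha^{D-1}$ for all $n\ge0$.

### 3.4 The optimal certificate for a fixed-mean adversary

For $1<c<2$, define

$$b_n=\prod_{j=1}^n\Big(1-\frac{c-1}{j}\Big),\qquad f_j=b_{j-1}-b_j,\qquad F(z)=\sum_{j=1}^{D-1}f_jz^j,\qquad\rho=f_1f_{D-1}.$$

**Theorem 4.** *Let $1<c<D$.*

*(a) If $c\ge2$, no clock certifies $\mathcal U_{c,D}$.*

*(b) If $c<2$, the formula*

$$\hat q^\star(z)=1-\frac{(1-z)(1-\rho z^D)}{1-F(z)}\tag{5}$$

*defines a clock that certifies $\mathcal U_{c,D}$. It is optimal: every certificate $q$ satisfies $\bar q_n\ge\bar q^\star_n$ for all $n$, and*

$$J_q(\mathcal M)\le J_{q^\star}(\mathcal M)\le J_{\mathcal U_{c,D}}(\mathcal M)\quad\text{for every MDP }\mathcal M.$$

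*Its mean is*

$$\frac{\Gamma(2-c)\,\Gamma(D)}{\Gamma(D+1-c)}-\frac{(c-1)^2}{D-c}.$$

*(c) If $c<2$, the set of all clocks with mean at most $c$ also has an optimal certificate in this sense. It is the Sibuya distribution, $\hat q^\star(z)=1-(1-z)^{2-c}$.*

The exponent $c-1$ has a simple source. With $n<D$ steps left before a deadline, the mean constraint lets the adversary jump past it with probability at most $(c-1)/n$. It can try at every step, and all attempts fail with probability $b_{D-1}$, which has order $D^{1-c}$. The proof solves (1) exactly and shows that the solution is also the renewal sequence of an ordinary clock.

The usual unbounded clock is random frame dropping (Hu et al., 2023). It can serve as a certificate, but it needs a mean that is at least linear in $D$.

**Proposition 1.** *Let $1<c<2$ and $0<x<1$. The clock $q_d=(1-x)x^{d-1}$ certifies $\mathcal U_{c,D}$ if and only if $F(1/x)\le1$. In that case its mean is at least $(c-1)(D-1)$.*

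Both results are proved in Appx. B.4.

## 4 Examples

We evaluate the results at the parameters of Anonymous (2027). We report no experiments.

**The setting $c=1.5$, $D=4$.** Here $F(z)=z/2+z^2/8+z^3/16$ and $\rho=1/32$. The optimal certificate is

$$q^\star=\Big(\tfrac12,\ \tfrac18,\ \tfrac1{16},\ \tfrac7{64},\ \tfrac5{128},\ \dots\Big),$$

with mean exactly $3.1$. Frame dropping needs a drop rate of about $0.77$, which gives a mean of about $4.3$.

**The setting $c=2$, $D=4$.** This default lies exactly at the threshold, and it has no certificate. By Corollary 2, there is one MDP on which the constant, uniform and boundary evaluation clocks, taken i.i.d., all have value at least $0.99$, while the robust value is at most $0.01$.

**Changing the budget.** In the HalfCheetah experiments of that paper, training with a larger $c$ transfers to a smaller $c$. This is a property of the task. By Corollary 1, for $D\ge3$ the sets $\mathcal U_{c,D}$ with $1<c<D$ are pairwise incomparable. By Corollary 2, any finite number of them can be ranked in any order by a suitable MDP.

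## 5 Conclusion

Delay randomization can give a worst-case guarantee against a fixed-mean adversary with $1<c<D$, and it can do so exactly when $c<2$. The best randomization is explicit. It replaces an adversarial mean $c$ by a random mean of order $D^{c-1}$.

The results have three limitations. The separating MDPs are purpose-built and use discounts close to one, so structured tasks may admit faster certificates. The policy guarantee is for the gated policy, and computing the gate requires solving (4). Finally, we treat discounted returns with the same uncertainty set at every state.

## References

Anonymous. Temporally robust reinforcement learning. Submission to *ICLR*, 2027.

J. Bertoin. Regenerative embedding of Markov sets. *Probability Theory and Related Fields*, 108, 1997.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

M. Chen et al. Efficient reinforcement learning with impaired observability: Learning to act with delayed and missing state observations. arXiv:2306.01243, 2023.

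S. Gallo, N. L. Garcia, V. Vargas Junior, and P. M. Rodríguez. Rumor processes on $\mathbb N$ and discrete renewal processes. arXiv:1401.0841, 2014.

E. Greenshtein. Comparison of sequential experiments. *Annals of Statistics*, 24, 1996.

K. Hu, R. C. Zheng, Y. Gao, and H. Xu. Decision transformer under random frame dropping. In *ICLR*, 2023.

T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift*, 28, 1928.

L. Renou and X. Venel. Comparing experiments in discounted problems. arXiv:2405.16458, 2024.

F. Rossi and D. Shell. Planning under periodic observations: Bounds and bounding-based solutions. arXiv:2208.03351, 2022.

H. Rost. The stopping distributions of a Markov process. *Inventiones Mathematicae*, 14, 1971.

L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39, 1953.

M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Annals of the Institute of Statistical Mathematics*, 31, 1979.

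M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

R. S. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112, 1999.

M. Whitmeyer and C. Williams. Comparisons of sequential experiments for additively separable problems. arXiv:2405.13709, 2024.

F. Yang and K. H. Yang. Stochastic optimization and coupling. arXiv:2603.11448, 2026.

## A Related Works

**Intermittent observations in RL.** The model and the set $\mathcal U_{c,D}$ are due to Anonymous (2027), who compares adversarial and randomized training empirically. Rossi and Shell (2022) bound values under periodic observations by adding observation times. Chen et al. (2023) give an MDP in which one more step of constant delay causes a constant loss. Like theirs, our separating MDP forces a blind agent to guess fresh randomness. Our gate is a robust form of the option-interruption rule of Sutton et al. (1999). The new point is the exact condition under which such a rule preserves value across clocks.

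**Comparison of experiments.** Ranking information by its value in all decision problems goes back to Blackwell (1953). Dynamic versions are due to Greenshtein (1996), Renou and Venel (2024), and Whitmeyer and Williams (2024). The last of these ranks the random arrival times of a single signal. In those comparisons no opponent selects the information structure during play.

**Embedding and renewal theory.** The closest mathematical precedents are Rost's (1971) description of the laws obtainable by stopping a Markov process and Bertoin's (1997) criterion for embedding one regenerative set in another. Yang and Yang (2026) connect Rost's theorem to Blackwell-type orders. When $\mathcal U$ and $\mathcal V$ are both singletons, (2) is Rost's potential inequality and Lemma 1 below is classical. Our criterion covers step laws that an adversary selects adaptively, and Corollary 1 shows that this case behaves quite differently. Products like $b_n$ also arise in the renewal analysis of rumor processes (Gallo et al., 2014). The law in Theorem 4(c) is from Sibuya (1979).

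## B Proofs

### B.1 Proof of Theorem 2

**Lemma 1.** *Let $p\in\mathcal U$, and let $q$ be a clock with $q*u\le p*u$. For any sequence $p^0=p,p^1,p^2,\dots$ in $\mathcal U$, define*

$$w_0=1,\qquad w_n=\sum_{k<n}w_kp^k_{n-k}-q_n\quad(n\ge1).\tag{6}$$

*Then for all $n\ge0$,*

$$w_n\ge0\qquad\text{and}\qquad\sum_{k\le n}w_k\,\bar p^{\,k}_{n-k}=\bar q_n.\tag{7}$$

*In particular, $w_n\le\bar q_n\le1$.*

*Proof.* Write (6) at index $j$ as $w_j+q_j=\sum_{k<j}w_kp^k_{j-k}$. Multiply by $u_{n-j}$ and sum over $1\le j\le n$. Rearranging gives

$$w_n=(p*u)_n-(q*u)_n+\sum_{k=1}^{n-1}w_k\big[(p^k*u)_{n-k}-u_{n-k}\big].$$

Each bracket is nonnegative by (1), so $w_n\ge0$ by induction. Summing without the factor $u_{n-j}$ gives

$$\sum_{j=1}^nw_j+1-\bar q_n=\sum_{k<n}w_k(1-\bar p^{\,k}_{n-k}),$$

which is the identity in (7). ∎

Put $W(s,\mathbf a)=\max\{V(s),C(s,\mathbf a)\}$. Fix $p\in\mathcal U$ and take $q\in\mathcal V$ from (2). This $q$ depends on neither the state nor the chunk.

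**Step 1: One chunk.** Execute $\mathbf a$ from $s$ without interruption. Let $\mathcal F_k=\sigma(s_0,\dots,s_k)$ and

$$Z_k=R_{<k}+\gamma^kW(s_k,\theta^k\mathbf a).$$

These variables are nonnegative and uniformly bounded. For $k\ge1$, let $p^k$ attain the minimum in (4) at $(s_k,\theta^k\mathbf a)$. The Markov property and $C\le W$ give

$$\mathbb E\Big[\sum_dp^k_dZ_{k+d}\,\Big|\,\mathcal F_k\Big]\le Z_k.\tag{8}$$

Apply Lemma 1 along each trajectory. The weight $w_k$ is $\mathcal F_k$-measurable and lies in $[0,1]$. Define

$$Y_n=\sum_{j=1}^nq_jZ_j+\sum_{k=0}^nw_k\sum_{j>n}p^k_{j-k}Z_j.$$

By (6),

$$Y_n-Y_{n-1}=w_n\Big(\sum_dp^n_dZ_{n+d}-Z_n\Big),$$

so (8) yields $\mathbb EY_n\le\mathbb EY_0$. We also have $Y_n\ge\sum_{j\le n}q_jZ_j$ and $Y_0=\sum_jp_jZ_j$. Letting $n\to\infty$ and then using $W\ge V$,

$$\sum_dp_d\,\mathbb E^{\mathbf a}_sZ_d\;\ge\;\sum_dq_d\,\mathbb E^{\mathbf a}_sZ_d\;\ge\;\sum_dq_d\,\mathbb E^{\mathbf a}_s\big[R_{<d}+\gamma^dV(s_d)\big].$$

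**Step 2: A fresh draw.** Average this over $\mathbf a\sim\pi_s$. Since $q\in\mathcal V$, the equation defining $V=V^\pi_{\mathcal V}$ gives

$$\sum_dp_d\,\mathbb E_{\mathbf a\sim\pi_s}\mathbb E^{\mathbf a}_sZ_d\ge V(s)\qquad\text{for every }p\in\mathcal U.\tag{9}$$

**Step 3: The gated policy.** At a decision time $t>0$ with leftover chunk $\mathbf a$, consider $R_{<t}+\gamma^tW(s_t,\mathbf a)$. At time zero use $V(s_0)$. This process is a bounded submartingale along decision times. Indeed, if the chunk is kept then $W=C$ and (4) applies, and if it is redrawn then $W=V$ and (9) applies. The process converges to the discounted return, whose expectation is therefore at least $V(s_0)$. ∎

### B.2 Proof of Theorem 1

If (2) holds, apply Theorem 2 to a policy that is optimal for $\mathcal V$. This gives $J_{\mathcal U}\ge J_{\mathcal V}$. Now suppose that (2) fails at $p^\circ\in\mathcal U$.

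**Step 1: A distribution of deadlines.** The closed sets $\{q\in\mathcal V:(q*u)_n\le(p^\circ*u)_n\}$, $n\ge1$, have empty intersection. By compactness, so do the first $N$ of them for some $N$. Thus

$$\min_{q\in\mathcal V}\max_{n\le N}\big[(q*u)_n-(p^\circ*u)_n\big]>0.$$

The minimax theorem gives a distribution $\lambda$ on $[N]$ and $\eta>0$ such that

$$\sum_n\lambda_n(q*u)_n\ge\mu+2\eta\quad\text{for all }q\in\mathcal V,\qquad\text{where }\mu=\sum_n\lambda_n(p^\circ*u)_n.\tag{10}$$

**Step 2: The MDP.** Fix positive integers $K$ and $L$. The actions are $0,\dots,K$. There are two absorbing states, Win and Lose. The reward is one in Win and zero everywhere else. Every other state records:

- the previous action, and a *password*, which is a different action;
- a mode, either *idle* or a countdown $m\in\{-1,\dots,N-1\}$;
- the number of completed rounds and the score.

Initially the mode is idle and both counts are zero. After each step, the password is redrawn uniformly from the $K$ actions other than the one just played. Repeating the previous action is a *wait*. Playing the password is a *press*. Any other action leads to Lose.

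In idle mode, a wait keeps the mode. A press starts a round: it draws $n\sim\lambda$ and sets $m=n-1$.

During a round, a wait replaces $m$ by $\max\{m-1,-1\}$. A press completes the round, scores a point with probability $u_m$, and returns to idle.

After $L$ rounds the process moves to Win if the score is at least $L(\mu+\eta)$, and to Lose otherwise.

**Step 3: The value under $\mathcal V$.** At every decision time, let the agent choose the constant chunk equal to the password. It then presses once and waits until the next decision time.

If the adversary uses $q$ at the start of a round, that round scores with probability $\sum_n\lambda_n\sum_dq_du_{n-d}$. By (10) this is at least $\mu+2\eta$. By the Azuma–Hoeffding inequality, the agent loses with probability at most $e^{-2L\eta^2}$.

Absorption occurs within $2L$ holding times. Hence, with $\kappa=\min_{q\in\mathcal V}\hat q(\gamma)$,

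$$J_{\mathcal V}\ge\kappa^{2L}-e^{-2L\eta^2}.$$

Since $\mathcal V$ is compact, Dini's theorem gives $\kappa\to1$ as $\gamma\to1$.

**Step 4: The value under $\mathcal U$.** Let the adversary use $p^\circ$ in idle mode, a minimizer of $(p*u)_m$ at countdown $m\ge1$, and any clock elsewhere. Allow the agent arbitrary chunks.

Call a change of action *blind* if it occurs before absorption and not at a decision time. At the first blind change, the current password was drawn after the chunk was chosen. The agent survives this change with probability $1/K$. Declaring every blind change an immediate loss therefore lowers the winning probability by at most $1/K$.

In this modified process, all presses occur at decision times. Condition on the history at the start of a round. Follow $u_m$ along the subsequent decision times, freezing it at the closing press and setting it to zero after a loss. Its first value has expectation at most $\mu$. It is a bounded supermartingale, because waiting through a holding time gives expectation $u_m$ when $m\ge1$, and zero when $m\le0$.

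So each round scores with conditional probability at most $\mu$, where rounds that are never completed score zero. A second application of Azuma–Hoeffding gives

$$J_{\mathcal U}\le1/K+e^{-2L\eta^2}.$$

Choose $K$ and $L$ large, and then $\gamma$ close to one. Step 3 used only constant chunks and Step 4 allowed all chunks, so the same MDP works for repetition and for chunking. ∎

### B.3 Proofs for Section 3.3

#### B.3.1 Proof of Corollary 1

Inclusion implies (2) with $q=p$. Conversely, assume (2), fix $p\in\mathcal U$, and take the corresponding $q\in\mathcal V$. We show that $q=p$.

Since $q$ is bounded and $w_k\le\bar q_k$, the index $k^*=\max\{k:w_k>0\}$ is bounded uniformly over the sequences in Lemma 1. Choose a sequence that maximizes it.

Suppose $k^*\ge1$, and replace $p^{k^*}$ by a different clock in $\mathcal U$. The weights $w_0,\dots,w_{k^*}$ do not change. All later weights remain zero, by maximality. Identity (7) at $n=k^*+j$, for all $j\ge0$, then forces the old and new clocks to have the same tail. This is a contradiction.

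Hence $k^*=0$, and (7) reads $\bar p=\bar q$. ∎

#### B.3.2 Proof of Corollary 2

For each pair with $\mathcal U_i\not\succeq\mathcal U_j$, call the MDP of Appx. B.2 *test $(i,j)$*. Use common parameters $K\ge k$, $L$ and $\eta$ for all tests.

Let the first action $j\in[k]$ select branch $j$, and let other first actions lead to Lose. Branch $j$ runs all the tests $(i,j)$ in succession. Passing all of them leads to an absorbing state with reward $y_j$.

Under $\mathcal U_j$, the agent selects branch $j$ with a constant chunk and then plays as in Step 3. With $\kappa=\min_{q\in\mathcal U_j}\hat q(\gamma)$, this earns at least

$$y_j\big(\kappa^{2Lk+1}-ke^{-2L\eta^2}\big).$$

Under $\mathcal U_i$, a branch $j$ with $\mathcal U_i\succeq\mathcal U_j$ pays at most $y_j\le y_i$. Every other branch contains test $(i,j)$, so the adversary of Step 4 holds its payoff to $1/K+e^{-2L\eta^2}$.

Choose $K$ and $L$ large, and then $\gamma$ close to one. ∎

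#### B.3.3 Proof of Theorem 3

If $q*u\le u$, summing over $n\ge1$ gives $\sum_{n\ge0}u_n\le\sum_{n\ge1}u_n$. Since $u_0=1$, the sum must be infinite.

Conversely, let $\mathcal U$ be supported in $[D]$ and assume $\sum_nu_n=\infty$. For $j\ge0$, let $l_j$ and $h_j$ be the minimum and maximum of $u_n$ over $j-D<n\le j$. By (1), $l_j$ is nondecreasing and $h_j$ is nonincreasing. Moreover,

$$u_n\ge l_j+(u_j-l_j)\,u_{n-j}\qquad(n>j-D).\tag{11}$$

This is immediate for $j-D<n\le j$, and (1) extends it to $n>j$ by induction. Since $0\le u\le1$, it implies $u_{n+j}\ge u_nu_j$ for $n,j\ge0$.

**Step 1: Removing periodicity.** The set $\Lambda=\{n\ge1:u_n>0\}$ is nonempty and closed under addition. Let $\sigma$ be its greatest common divisor.

Suppose some $p\in\mathcal U$ puts mass $\alpha>0$ outside the multiples of $\sigma$. Then $u_n\le(1-\alpha)h_{n-1}$ for every $n\ge1$: use $p$ when $\sigma$ divides $n$, and note that $u_n=0$ otherwise. This makes $u$ summable, a contradiction.

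So all clocks are supported on multiples of $\sigma$. Rescaling time in (1) and (3), we may assume $\sigma=1$. Then $\Lambda$ contains all large integers, so $\epsilon:=l_N>0$ for some $N$.

**Step 2: Exponential convergence.** By (11),

$$l_{j+N}\ge l_j+\epsilon(u_j-l_j).\tag{12}$$

Let $\ell=\lim_jl_j>0$. Every $h_j$ is at least $\ell$, so any $D$ consecutive nonnegative indices include a $j$ with $u_j\ge\ell$. Applying (12) there and using monotonicity gives

$$\ell-l_{k+D+N}\le(1-\epsilon)(\ell-l_k)\qquad(k\ge0).$$

Inequality (12) also gives $0\le u_j-l_j\le(\ell-l_j)/\epsilon$. Hence $|u_n-\ell|\le Ar^n$ for all $n\ge0$, for some $A>0$ and $r\in(0,1)$.

**Step 3: A certificate.** Choose $x\in(r,1)$ with $A(1-x)/(x-r)\le\ell/2$. Then choose $M\ge1$ with $Ar^M\le\ell x/2$. Define a clock by $q_{M+j}=(1-x)x^j$ for $j\ge0$.

For $n<M$ we have $(q*u)_n=0$. For $n=M+k$,

$$(q*u)_n\le\ell(1-x^{k+1})+\frac{A(1-x)}{x-r}\,x^{k+1}\le\ell-\frac\ell2x^{k+1}\le\ell-Ar^{n}\le u_n.$$

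By (3), $q$ certifies $\mathcal U$. ∎

### B.4 Proofs for Section 3.4

#### B.4.1 Proof of Theorem 4

**Part (a).** For $e\in\{1,2\}$, the set $\mathcal U_{c,D}$ contains a clock supported in $\{e,D\}$.

If $D$ does not divide $n\ge1$, choose $e$ so that $D$ does not divide $n-e$. By induction $u_{n-e}=u_{n-D}=0$, so $u_n=0$. If $D$ divides $n$, the choice $e=1$ gives $u_n\le\frac{c-1}{D-1}u_{n-D}$. Thus $u$ is summable, and Theorem 3 applies.

**Part (b).** Put $\delta=c-1$ and $\beta=b_{D-1}$. The sequence $f_j=\delta b_{j-1}/j$ is positive and decreasing. Also $f_1=\delta$, $F(1)=1-\beta$ and $0<\rho<1$.

*Step 1: A linear program.* Let $1\le i<D$. Suppose $x_1,\dots,x_D\ge0$ satisfy $x_d=b_{i-d}$ for $d\le i$ and $x_{i+1}=0$. We claim that

$$\min_{p\in\mathcal U_{c,D}}\sum_dp_dx_d=b_i.\tag{13}$$

Markov's inequality for $d-1$ gives $\bar p_i\le\delta/i$. Since $b$ is decreasing, the sum is at least $b_{i-1}(1-\delta/i)=b_i$. The clock with mass $1-\delta/i$ at $1$ and mass $\delta/i$ at $i+1$ attains this bound.

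*Step 2: Solving the recursion.* We show that

$$u_n=b_n\quad(0\le n<D),\qquad u_{D+i}=\beta+\rho\,u_i\quad(i\ge0).\tag{14}$$

The first identity follows from (13) by induction. We prove the second by induction on $i$, in three cases.

For $i=0$, the function $d\mapsto b_{D-d}$ is convex on $[D]$, because $f$ is decreasing. It therefore lies above the line through its values at $d=1$ and $d=2$. The clock supported on $\{1,2\}$ is thus optimal, and

$$u_D=(1-\delta)b_{D-1}+\delta b_{D-2}=\beta+\rho.$$

For $1\le i<D$, put $x_d=(u_{D+i-d}-\beta)/\rho$. By induction, $x_d=b_{i-d}$ for $d\le i$. Also $x_{i+1}=0$, and $x_d\ge0$ for $d>i+1$ because $b$ is decreasing. Then (13) gives $u_{D+i}=\beta+\rho b_i$.

For $i\ge D$, every term in the recursion satisfies $u_{D+i-d}=\beta+\rho u_{i-d}$. Taking the minimum in (1) gives $u_{D+i}=\beta+\rho u_i$.

Now let $v_n=b_{\min\{n,D-1\}}$, so that $\hat v=(1-F)/(1-z)$. Equation (14) says that $\hat u=\hat v+\rho z^D\hat u$. Therefore

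$$\hat u(z)=\frac{1-F(z)}{(1-z)(1-\rho z^D)}=\frac1{1-\hat q^\star(z)}.\tag{15}$$

*Step 3: $q^\star$ is a clock.* We use the theorem of Kaluza (1928): if $v_0=1$, all $v_n$ are positive, and $v_n/v_{n-1}$ is nondecreasing, then $1-1/\hat v$ has nonnegative coefficients.

Our ratios equal $1-\delta/n$ for $n<D$ and equal $1$ afterwards. So $G=1-1/\hat v=\sum_{n\ge1}g_nz^n$ has $g_n\ge0$. The identity $G=z-F+FG$ gives $g_n=\sum_{j=1}^{D-1}f_jg_{n-j}$ for $n\ge D$. Applying this twice,

$$g_{n+D}\ge f_1g_{n+D-1}\ge f_1f_{D-1}\,g_n=\rho g_n\qquad(n\ge1).$$

Hence $\hat q^\star=G+\rho z^D-\rho z^DG$ has nonnegative coefficients and no constant term.

Since $F(1)<1$, formula (5) is analytic on a disc of radius greater than one, and $\hat q^\star(1)=1$. So $q^\star$ is a clock. Differentiating (5) at $z=1$ shows that its mean is

$$\frac{1-\rho}{\beta}=\prod_{j=1}^{D-1}\frac j{j-\delta}-\frac{\delta^2}{D-1-\delta},$$

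which is the stated expression.

*Step 4: Optimality.* By (15), $u_n=(q^\star*u)_n$ for $n\ge1$. So $\mathcal U_{c,D}$ and the singleton $\{q^\star\}$ have the same robust renewal sequence, and by (3) they have the same certificates.

Thus $q^\star$ certifies $\mathcal U_{c,D}$, and every certificate $q$ satisfies $q^\star\succeq q$. Finally, apply Lemma 1 to the set $\{q^\star\}$. The term $k=0$ of (7) gives $\bar q_n\ge\bar q^\star_n$.

**Part (c).** The set is convex. It is compact, because it is tight by Markov's inequality and closed by Fatou's lemma. The argument of Step 1 now applies to every $i\ge1$, so $u_n=b_n$ for all $n\ge0$.

The binomial series gives $\hat u=(1-z)^{c-2}$. Since $0<2-c<1$, the series $1-1/\hat u=1-(1-z)^{2-c}$ has nonnegative coefficients that sum to one. Step 4 applies unchanged. ∎

#### B.4.2 Proof of Proposition 1

For this clock, $1-\hat q=(1-z)/(1-xz)$. By (15),

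$$(1-\hat q)\,\hat u=\frac{1-F(z)}{1-xz}\cdot\frac1{1-\rho z^D}.$$

The $n$th coefficient of the first factor is $x^n\big(1-\sum_{j\le\min\{n,D-1\}}f_jx^{-j}\big)$. If $F(1/x)\le1$, both factors have nonnegative coefficients, so (3) holds. Conversely, the coefficient of $z^{D-1}$ in the product is $x^{D-1}(1-F(1/x))$, so (3) forces $F(1/x)\le1$.

For the mean, use $x^{-j}\ge1+j(1-x)$ and $jf_j=\delta b_{j-1}\ge\delta\beta$. These give

$$1\ge F(1/x)\ge1-\beta+(1-x)(D-1)\,\delta\beta.$$

Hence the mean $1/(1-x)$ is at least $\delta(D-1)$. ∎
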